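# Recommender systems with pair-specific neighborhoods: reduction to one user and one item

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can exploit both low rank and smoothness over covariates and networks attached to user-item pairs. The error bound of Dai, Wang, Shen and Qu (2019) gains nothing from low rank. We prove a bound that uses both structures, even when every item has its own similarity between users and every user has its own similarity between items. An $n\times m$ preference matrix of rank $K$ can be estimated from $N$ ratings as accurately as its hardest row or column can be estimated from $N/K$ ratings. In mean squared error, this holds up to a constant factor and an additive term of order at most $K\log(n+m)/N$, which cannot be removed in general. The noise needs only a finite variance. With known observation probabilities, a polynomial-time method comes within one logarithmic factor. Matching lower bounds are given for every pair of user and item networks at bounded rank, and for Hölder classes at growing rank. We also show that the original method can miss the optimal rate by a power of $N$, whatever its weights.

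**Keywords:** Cold-start, Column selection, Latent factors, Metric entropy, Minimax rate, Semidefinite programming.

## 1. Introduction

In a large rating system, many users and items have few ratings or none, and prediction must borrow from similar user-item pairs. Dai et al. (2019) do this by averaging ratings over neighborhoods built from pair-specific covariates and networks, and then fitting latent factors. Their main theorem bounds the root mean square error by $\log(nm)$ times the bias and standard deviation of a single neighborhood average.

Two lines of work bear on whether this can be improved. The first combines low rank with side information. Koltchinskii and Rangel (2013) obtain nearly matching bounds for symmetric low-rank kernels that are smooth on one graph. Chhor et al. (2024) obtain the rate $\min\{(K/N)^{\alpha/(2\alpha+1)},N^{-\alpha/(2\alpha+2)}\}$, up to logarithms, for low-rank Hölder densities on a square. Yang and Ma (2026) treat matrix completion with inexact feature subspaces, and Agarwal et al. (2026) project on sieve bases built from row and column covariates. The second line is geometric. Cai et al. (2021) relate the estimation of structured principal subspaces to entropy. Prasadan and Neykov (2024) characterize the minimax rate of a star-shaped regression class by its local entropy, and Li and Neykov (2026) extend this to noise of finite variance.

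Three difficulties remain. First, the bound of Dai et al. already holds for the neighborhood averages, so it shows no benefit from the factorization. Second, the results in the first line use one user geometry for all items and one item geometry for all users. Pair-specific covariates, such as the distance from a diner to a restaurant, need not have this form. Third, the entropy characterizations become useful here only after the entropy of the smooth low-rank class has been bounded.

We bound that entropy by a constant multiple of $K$ times the entropy of one row or column, plus a selection term. The resulting error bound holds for every covariate configuration and every network. It needs no incoherence or singular value gap and has no multiplicative logarithm. A separate argument merges unrelated row and column smoothers into one smoother with small spectral noise, which gives a polynomial-time method. To our knowledge, both reductions are new.

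Section 2 recalls the model and the earlier theorem. Section 3 constructs the estimators, and Section 4 states their error bounds. Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2. Latent factors and smooth neighborhoods

For a pair $e=(u,i)$, with $1\le u\le n$ and $1\le i\le m$, let
$$r_e=\theta^0_e+\varepsilon_e,\qquad \operatorname{rank}(\theta^0)\le K,\qquad \max_e|\theta^0_e|\le L .$$
Ratings are observed on $\Omega=\{e:\Delta_e=1\}$. We condition on the covariates $x_e\in\mathbb R^d$ and the network indicators $S_{ee'}$ throughout.

For a vector or matrix, $\|\cdot\|$ is the root mean square of its entries and $\langle\cdot,\cdot\rangle$ is the associated inner product. Thus $\mathrm{RMSE}(\hat\theta)=\|\hat\theta-\theta^0\|$. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are not normalized. A set is $\eta$-separated if its pairwise distances are at least $\eta$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

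Side information enters through a known symmetric dissimilarity $\rho(e,e')\ge0$. It may be arbitrary. The choice in Dai et al. (2019) is
$$\rho(e,e')=\ell\max\{\|x_e-x_{e'}\|_2^\alpha,\ I(S_{ee'}=0)\}, \tag{1}$$
with $\ell=c_1\sqrt K$.

Let $\omega_{ee'}\ge0$ be weights determined by $\Omega$ and the side information, with $\sum_{e'\in\Omega}\omega_{ee'}=1$. Set $\bar r_e=\sum_{e'\in\Omega}\omega_{ee'}r_{e'}$. By their Lemma 1, the smooth neighborhood estimator is
$$\hat\theta^{\rm SN}\in\operatorname{argmin}\big\{\|\bar r-\theta\|^2+\mathrm{pen}(\theta):\ \operatorname{rank}(\theta)\le K,\ \max_e|\theta_e|\le L\big\}, \tag{2}$$
where $\mathrm{pen}(\theta)\ge0$ is the penalty on the latent factors, minimized over factorizations. Define
$$\kappa_1=\max_e\sum_{e'\in\Omega}\omega_{ee'}\rho(e,e'),\qquad \kappa_2=\max_e\sum_{e'\in\Omega}\omega_{ee'}^2 .$$
Our $\kappa_1$ includes the factor $\ell$. Their Theorem 1 rests on the following condition.

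**Condition S.** For all $e,e'$, $|\theta^0_e-\theta^0_{e'}|\le\rho(e,e')$. Given $\Omega$, the errors are independent, centered and sub-Gaussian with variance proxy $\sigma^2$.

For a small enough penalty, that theorem gives
$$\mathrm{RMSE}(\hat\theta^{\rm SN})=O_p\big(\max\{\kappa_1,\sqrt{\kappa_2}\}\log(nm)\big). \tag{3}$$

## 3. Methods

Both constructions below use smoothness only within rows and within columns. Define the *section* of item $i$ as
$$F_i=\big\{f\in[-L,L]^n:\ |f_u-f_{u'}|\le\rho((u,i),(u',i))\text{ for all }u\ne u'\big\},$$
and define the section $G_u\subset[-L,L]^m$ of user $u$ in the same way. Sections are convex and symmetric about zero. Let $\Theta$ be the set of matrices of rank at most $K$ whose $i$th column lies in $F_i$ and whose $u$th row lies in $G_u$, for all $i$ and $u$.

Let $p>0$ be a lower bound on the probabilities $\pi_e=P(\Delta_e=1)$. Put $N=pnm$ and $v=\sigma^2+L^2$. We use the influence function of Catoni (2012),
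$$\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).$$

### 3.1. Proposed method

Fix $\eta>0$ and a maximal $\eta$-separated subset $\mathcal N$ of $\Theta$. For $\theta,\theta'\in\mathcal N$, say that $\theta'$ *beats* $\theta$ if
$$U(\theta,\theta')=\sum_{e\in\Omega}\psi\Big(\frac{\theta'_e-\theta_e}{16v}\Big(r_e-\frac{\theta_e+\theta'_e}{2}\Big)\Big)\ge0 .$$
Following the testing approach of Le Cam (1973) and Birgé (2006), choose
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathcal N}\ \max\{\|\theta'-\theta\|:\theta'\text{ beats }\theta\}. \tag{4}$$

Any set of neighborhood weights can be combined with (4). Given a confidence parameter $t\ge1$, let $\hat\theta^+$ be the projection of $\hat\theta$ on the ball with center $\bar r$ and radius
$$\beta_t=\kappa_1+2\sigma\sqrt{(1+t)\kappa_2}.$$

### 3.2. Polynomial-time computation

The set $\mathcal N$ can be exponentially large. When the $\pi_e$ are known, we can instead smooth and then factorize, as in (2), using optimized signed weights.

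Let $W$ be a linear map on $\mathbb R^{n\times m}$. Let $W_e$ be the image of the matrix with a one at $e$ and zeros elsewhere. Let $\mathcal S$ be the set of positive semidefinite $nm\times nm$ matrices $\Sigma$ such that $\Sigma_{ee}\le L^2$ for all $e$, and
$$\Sigma_{ee}-2\Sigma_{ee'}+\Sigma_{e'e'}\le\rho(e,e')^2$$
whenever $e$ and $e'$ share a row or a column. Define the squared bias and the spectral variance by
$$b(W)=\max_{\Sigma\in\mathcal S}\frac{\operatorname{tr}\{(I-W)\Sigma(I-W)^T\}}{nm},\qquad \kappa(W)=\Big\|\sum_eW_eW_e^T\Big\|_{\rm op}+\Big\|\sum_eW_e^TW_e\Big\|_{\rm op}.$$
With $\Lambda=t+4\log(7(n+m))$ and $\tau=\Lambda Kv/N$, choose $W$ to minimize
$$\Phi(W)=b(W)+\tau\kappa(W). \tag{5}$$
Designing linear estimates through such a relaxation, and comparing them with Gaussian priors, is the method of Juditsky and Nemirovski (2018a,b).

Write the constraints of $\mathcal S$ as $g_j^T\Sigma g_j\le\rho_j^2$. Semidefinite duality gives
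$$nm\,b(W)=\inf\Big\{\sum_jy_j\rho_j^2:\ y\ge0,\ \sum_jy_jg_jg_j^T\succeq(I-W)^T(I-W)\Big\}.$$
There is no duality gap, because the diagonal constraints make this program strictly feasible. By Schur complements, (5) is a semidefinite program of size polynomial in $nm$.

Finally, put $\nu=v\kappa(W)/p$ and $\lambda=\sqrt{2\Lambda/\nu}$. Form the robust matrix sum of Minsker (2018),
$$\tilde r=\frac1\lambda\sum_{e\in\Omega}\psi\Big(\frac{\lambda r_e}{\pi_e}W_e\Big),$$
where $\psi$ acts on singular values and $\tilde r=0$ if $W=0$. Let $\tilde\theta$ be the singular value decomposition of $\tilde r$ truncated at rank $K$.

## 4. Theory

The new bounds use three assumptions.

**Assumption A.** $\theta^0\in\Theta$.

**Assumption B.** The pairs $(\Delta_e,\varepsilon_e)$ are independent, with $E(\varepsilon_e\mid\Delta_e=1)=0$ and $E(\varepsilon_e^2\mid\Delta_e=1)\le\sigma^2$.

**Assumption C.** $p\le\pi_e\le\gamma p$ for all $e$.

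Assumptions A and B ask for less smoothness and fewer moments than Condition S. Assumption C lets missingness depend on the covariates, or on $\theta^0$, in an unknown way. Since $p$ may be arbitrarily small, most users and items may have no ratings.

Our benchmark is a vector problem. For $T\subset\mathbb R^k$, let
$$R(T,s)=\inf_{\hat f}\sup_{f\in T}E\|\hat f(y)-f\|^2,\qquad y\sim N(f,\,ksI_k),$$
and put
$$\mathcal R=\max_{T\in\{F_1,\dots,F_m,G_1,\dots,G_n\}}R(T,Kv/N).$$
This is the minimax risk of the hardest row or column when $N/K$ Gaussian ratings of variance $v$ are spread evenly over it. Let $J$ be the smaller of the number of distinct sets $F_i$ and the number of distinct sets $G_u$. Define
$$\Psi=\mathcal R+\frac{Kv}{N}\log\Big(2+\frac JK\Big).$$

**Theorem 1.** *There is a universal constant $C_0$ such that the following hold for every $t\ge1$.*

*(a) Under Assumptions A–C, if $\eta^2\ge C_0\Psi$, then with probability at least $1-2\exp(-t)$,*
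$$\mathrm{RMSE}(\hat\theta)\le5\sqrt\gamma\,\eta+23\sqrt{vt/N}.$$

*(b) Under Condition S alone, with probability at least $1-\exp(-t)$,*
$$\mathrm{RMSE}(\hat\theta^{\rm SN})\le2\beta_t+\sqrt{\mathrm{pen}(\theta^0)},\qquad \mathrm{RMSE}(\hat\theta^+)\le\min\{2\beta_t,\ \mathrm{RMSE}(\hat\theta)\}.$$

*In particular, if both sets of conditions hold and $\eta^2=C_0\Psi$, then with probability at least $1-3\exp(-t)$,*
$$\mathrm{RMSE}(\hat\theta^+)^2\le C\min\Big\{\kappa_1^2+\sigma^2\kappa_2t,\ \ \gamma\mathcal R+\frac{\gamma Kv\log(2+J/K)+vt}{N}\Big\}.$$

Part (b) is elementary and removes the logarithm from (3) under the original conditions. Part (a) is the main result. Its proof uses only that the sections are convex, symmetric and bounded entrywise by $L$. Each row and column could therefore have its own Sobolev, total variation or subspace constraint instead. The key step is the following entropy bound.

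**Lemma 1.** *Let $q\ge1$ be an integer, $a>0$ and $0<\delta\le1$. Suppose that for every section $T$, the set $\{f\in T:\|f\|\le a\}$ has a $\delta a$-net consisting of at most $\exp(H)$ of its points. Let $\mathcal D$ be a $45\delta a$-separated set of matrices of rank at most $q$ and norm at most $a$, whose rows and columns lie in their sections. Then*
$$\log|\mathcal D|\le Cq\{H+\log(2/\delta)+\log(2+J/q)\}.$$

The polynomial-time estimator is measured against the same benchmark.

**Theorem 2.** *Suppose Assumptions A and B hold and the probabilities $\pi_e\ge p$ are known. For every fixed $W$, with probability at least $1-\exp(-t)$,*
$$\mathrm{RMSE}(\tilde\theta)^2\le32\,\Phi(W).$$
*Moreover, $\min_W\Phi(W)\le288\,\Lambda\mathcal R$.*

An approximate solution of (5) therefore suffices, and its objective value certifies the error. Explicit rates follow from a covering condition.

**Assumption D.** The dissimilarity is (1), with some $\ell>0$. For each $h\in(0,1]$, every row and every column can be partitioned into at most $c_2h^{-d_0}$ cells, within which $S_{ee'}=1$ and $\|x_e-x_{e'}\|_2\le h$.

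Here $d_0$ is the dimension of the covariates along one row or column, which can be smaller than $d$. The partitions of different rows and columns need not be related.

**Corollary 1.** *Under Assumptions A–D, with $\sigma,L,\gamma,c_2$ fixed and $\eta^2=C_0\Psi$,*
$$\mathrm{RMSE}(\hat\theta)=O_p\Big(\ell^{\frac{d_0}{2\alpha+d_0}}\Big(\frac KN\Big)^{\frac{\alpha}{2\alpha+d_0}}+\sqrt{\frac{K\log(2+J/K)}N}\Big).$$
*For $t=\log(2(n+m))$, the estimator $\tilde\theta$ obeys the same bound with $K/N$ replaced by $K\log(n+m)/N$ and the factor $\log(2+J/K)$ omitted.*

Suppose, for example, that $x_{ui}$ joins a user covariate and an item covariate, each of dimension $d_0$, and that $K$ is fixed. The proof of (3) also bounds the error of $\bar r$ for matrices of any rank. So (3) cannot beat the unstructured rate $N^{-\alpha/(2\alpha+2d_0)}$ of Stone (1982). Corollary 1 gives $N^{-\alpha/(2\alpha+d_0)}$.

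The exponent $\alpha/(2\alpha+1)$ in Corollary 1 of Dai et al. (2019) does not conflict with this. Their Assumption C requires covariate distances to have a density bounded below near zero, which makes the covariates effectively one-dimensional. There, Theorem 1(b) gives their rate without the logarithm.

For a pair-specific example, let each item divide the users into $M$ groups with equal preferences, and let each user divide the items likewise. The common refinement of these partitions can be far larger than $M$, and so can any basis shared by all sections. Theorem 1 nevertheless gives mean squared error of order $K\{M+\log(2+J/K)\}/N$. With no side information, $J=1$ and $M=\max(n,m)$, and we recover the sharp matrix completion rate (Klopp, 2015).

## 5. Optimality

In this section, $\pi_e\equiv p$ and $L=\ell=\sigma=1$. Let $\mathfrak M=\inf_{\hat\theta}\sup_{\theta^0\in\Theta}E\|\hat\theta-\theta^0\|^2$ be the minimax risk under independent standard Gaussian errors.

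In the *grid design*, $n=m$, the points $z_1,\dots,z_n$ form a regular grid in $[0,1]^{d_0}$, and $\rho$ is (1) with $x_{ui}=(z_u,z_i)$, $S\equiv1$ and $0<\alpha\le1$. Constants for this design may depend on $\alpha$ and $d_0$.

**Theorem 3.**

*(a) If $F_i\equiv F$ and $G_u\equiv G$, then $c\mathcal R/K\le\mathfrak M\le C\mathcal R$.*

*(b) In the grid design, if $K\le(N/K)^{d_0/(2\alpha+d_0)}\le cn$, then $\mathfrak M\asymp(K/N)^{2\alpha/(2\alpha+d_0)}$.*

*(c) Let $J\ge4K$ divide $n=m$, and let $N\ge J^2\log J$. There are covariates with this value of $J$ for which $\mathcal R\le4K/N$ and $\mathfrak M\asymp K\log(J/K)/N$.*

Part (a) determines the minimax risk at bounded rank for every user network and every item network. Part (b) shows that the dependence on $K$ is sharp. Part (c) shows that the second term of $\Psi$ is necessary.

The improved rate cannot be obtained by tuning (2).

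**Proposition 1.** *Consider the grid design with $p\le c$, $N\ge1$ and noise-free ratings. Take any $K\ge1$, any weights as in Section 2 (with $\bar r=0$ if $\Omega$ is empty), and any penalty satisfying $\mathrm{pen}(s\theta)\le\mathrm{pen}(\theta)$ for $0\le s\le1$. Then some rank-one $\theta^0$ satisfying Condition S has*
$$E\,\mathrm{RMSE}(\hat\theta^{\rm SN})\ge cN^{-\alpha/(2d_0)}.$$

For fixed $K$ and $d_0>2\alpha$, this is polynomially slower than both estimators of Section 3.

## 6. Summary

Estimating a low-rank preference matrix with pair-specific side information reduces to estimating one row and one column, with the sample size divided by the rank. This improves the exponent in the bound of Dai et al. (2019), and the logarithm in that bound can be removed with no further assumption.

The results have limits. The improved exponent uses a sampling assumption that (3) does not need. The estimator without logarithmic loss is not computationally efficient, and the polynomial-time one requires known observation probabilities. Both take $K,\rho,L,\sigma$ and $p$ as given. For growing rank or varying sections, sharpness is proved for the families in Theorem 3 and not for every configuration.

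## Appendix: technical proofs

We use four known facts. For the lemmas of Fano and Assouad and the two-point method, see Tsybakov (2009).

**(F1)** The function $\psi$ is odd, and $\exp\psi(x)\le1+x+x^2/2$ for all real $x$.

**(F2)** Rescaling gives $R(\sqrt\mu\,T,\mu s)=\mu R(T,s)$. Hence $R(T,\mu s)\le\mu R(T,s)$ for a section $T$ and $\mu\ge1$.

**(F3)** If $\zeta^2\ge8R(T,s)$, a $\zeta$-separated subset of $T$ has at most $4\exp(a^2/s)$ points in any ball of radius $a$. Indeed, nearest-point decoding shows that the minimax testing error among these points is at most $1/2$. Their Kullback-Leibler divergences from the center are at most $a^2/(2s)$, and Fano's lemma applies.

**(F4)** Let $V\subset\mathbb R^k$ be a subspace of dimension at most $q$, and let $\mu_1,\dots,\mu_k\ge0$. There are weights $w_j\ge0$, at most $4q$ of them nonzero, such that
$$\|g\|^2\le4\sum_jw_jg_j^2\quad\text{for all }g\in V,\qquad\sum_jw_j\mu_j\le\frac1k\sum_j\mu_j .$$
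This is Lemma 3.6 of Boutsidis et al. (2014), which builds on Batson et al. (2012), applied with $4\dim V$ selected indices and with the weights divided by $k$. If $k\le4q$ take $w_j=1/k$, and if $V=\{0\}$ take $w=0$.

**Proof of Lemma 1.** Transposing if necessary, assume there are $J$ distinct row sections. Fix one net for each distinct section.

*Step 1: few subspaces approximate all the row spaces.* Fix $D\in\mathcal D$ and put $t_u=\max\{1,\|D_{u\cdot}\|/a\}$. The average of $t_u^2$ is at most 2. Apply (F4) to the column space of $D$ with $\mu_u=t_u^2$. This gives at most $4q$ selected rows, with $\sum_uw_ut_u^2\le2$.

For each selected $u$, the vector $D_{u\cdot}/t_u$ lies in $G_u$ and has norm at most $a$. Choose a net point within $\delta a$ of it. Let $V$ be the span of these net points, let $P$ be the orthogonal projector on $V$, and set $E^D=D(I-P)$. Then $\|E^D_{u\cdot}\|\le t_u\delta a$ for selected $u$. Every column of $E^D$ lies in the column space of $D$, so (F4) yields
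$$\|E^D\|^2\le4\sum_uw_u\|E^D_{u\cdot}\|^2\le8\delta^2a^2. \tag{6}$$

Each $V$ is spanned by at most $4q$ points from a fixed set of size $M\le J\exp(H)$. The logarithm of the number of possible $V$ is therefore at most
$$\log\binom{M+4q}{4q}\le4q\{1+H+\log(1+J/(4q))\}. \tag{7}$$

*Step 2: few matrices share a subspace.* Let $\mathcal D_V$ be the nonempty family of matrices assigned to a given $V$. We select one set of columns for the whole family. For $D\in\mathcal D_V$, put
$$t_i(D)=\max\{1,\|D_{\cdot i}\|/a\},\qquad\mu_i(D)=\frac{\|E^D_{\cdot i}\|^2}{8\delta^2a^2}+\frac{t_i(D)^2}2 .$$
By (6), the average of $\mu_i(D)$ over $i$ is at most 2. Apply (F4) to $V$, with $\mu_i$ the average of $\mu_i(D)$ over $\mathcal D_V$. This gives weights $w_i$ supported on a set $\mathcal I$ of at most $16q$ columns.

Write $\|X\|_w^2=\sum_iw_i\|X_{\cdot i}\|^2$. By Markov's inequality, at least half of the matrices in $\mathcal D_V$ satisfy $\sum_iw_i\mu_i(D)\le4$. Call these *good*. A good matrix has
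$$\|E^D\|_w^2\le32\delta^2a^2,\qquad\sum_iw_it_i(D)^2\le8 .$$

Encode a good $D$ by two objects:

- net points $f_i$ within $\delta a$ of $D_{\cdot i}/t_i(D)$, for $i\in\mathcal I$;
- a point $y$ within Euclidean distance $\delta$ of $(\sqrt{w_i}\,t_i(D))_{i\in\mathcal I}$, taken from a fixed $\delta$-net of the Euclidean ball of radius 3.

By the volume bound for the latter net, at most $(7\exp(H)/\delta)^{16q}$ codes are needed. Since $\|f_i\|\le a$,
$$\Big(\sum_{i\in\mathcal I}\|\sqrt{w_i}D_{\cdot i}-y_if_i\|^2\Big)^{1/2}\le\sqrt8\,\delta a+\delta a\le4\delta a .$$
Two good matrices with the same code therefore satisfy $\|D-D'\|_w\le8\delta a$. The rows of $(D-D')P=D-D'-E^D+E^{D'}$ lie in $V$. By (F4) and (6),
$$\|D-D'\|\le2\|(D-D')P\|_w+2\sqrt8\,\delta a\le\{2(8+2\sqrt{32})+2\sqrt8\}\delta a<45\delta a .$$
Hence $D=D'$, and $|\mathcal D_V|\le2(7\exp(H)/\delta)^{16q}$. Combining this with (7) proves the lemma. □

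**Proof of Theorem 1.** (a) *Step 1: counting.* We claim that, for $C_0$ large enough, all $\theta^*\in\mathcal N$ and $a\ge\eta$ satisfy
$$\log|\{\theta\in\mathcal N:\|\theta-\theta^*\|\le a\}|\le\frac{Na^2}{2048v}. \tag{8}$$
The matrices $(\theta-\theta^*)/2$ have rank at most $2K$ and norm at most $a/2$. They are $\eta/2$-separated, and their rows and columns lie in the sections. We apply Lemma 1 with radius $a/2$ and $\delta=\eta/(45a)$, which calls for nets of radius $\eta/90$.

Let $s=C_1Kv/N$ with $C_1\ge1$. By (F2), $R(T,s)\le C_1\mathcal R$ for every section. If $C_0\ge8\cdot90^2C_1$, then (F3) applies to maximal $\eta/90$-separated sets and gives $H=a^2/(4s)+\log4$. The left side of (8) is thus at most
$$CK\Big\{\frac{a^2}{4s}+\log\frac{360a}\eta+\log\Big(2+\frac JK\Big)\Big\}\le C'\Big(\frac1{C_1}+\frac1{C_0}\Big)\frac{Na^2}v .$$
Here we used $\log(360a/\eta)\le6a^2/\eta^2$ and $K\log(2+J/K)\le N\eta^2/(C_0v)$. Choosing first $C_1$ and then $C_0$ large proves (8).

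*Step 2: one comparison.* Choose $\theta^*\in\mathcal N$ within $\eta$ of $\theta^0$. For $\theta\in\mathcal N$, write $D=\theta-\theta^*$, $B=\theta^0-\theta^*$ and $Z_e=D_e(r_e-\theta^*_e-D_e/2)$. Then
$$E(Z_e\mid\Delta_e=1)=D_eB_e-\frac{D_e^2}2\le B_e^2-\frac{D_e^2}4,\qquad E(Z_e^2\mid\Delta_e=1)\le(\sigma^2+4L^2)D_e^2\le4vD_e^2 .$$
By (F1), independence and Assumption C,
$$E\exp U(\theta^*,\theta)\le\prod_e\Big\{1+\frac{\pi_e}{16v}\Big(B_e^2-\frac{D_e^2}8\Big)\Big\}\le\exp\Big\{\frac N{16v}\Big(\gamma\eta^2-\frac{\|D\|^2}8\Big)\Big\}.$$
If $\|D\|^2\ge16\gamma\eta^2$, Markov's inequality shows that $\theta$ beats $\theta^*$ with probability at most $\exp\{-N\|D\|^2/(256v)\}$.

*Step 3: all comparisons.* Let $a^2=\max\{16\gamma\eta^2,512vt/N\}$. Sum the last bound over the shells $2^ja\le\|D\|<2^{j+1}a$, using (8). The probability that $\theta^*$ is beaten by a point at distance at least $a$ is at most
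$$\sum_{j\ge0}\exp\Big(-\frac{4^jNa^2}{512v}\Big)\le2\exp(-t).$$
Outside this event, the criterion in (4) is below $a$ at $\theta^*$, and hence also at $\hat\theta$. Since $U$ is antisymmetric, one of these two points beats the other. Thus $\|\hat\theta-\theta^*\|<a$ and $\mathrm{RMSE}(\hat\theta)\le a+\eta$, which proves (a).

(b) Condition on $\Omega$ and put $\xi_e=\sum_{e'}\omega_{ee'}\varepsilon_{e'}$. Then $|\bar r_e-\theta^0_e-\xi_e|\le\kappa_1$. Each $\xi_e$ is sub-Gaussian with variance proxy $\sigma^2\kappa_2$, so $E\exp\{\xi_e^2/(4\sigma^2\kappa_2)\}\le\sqrt2$. By Jensen's inequality, the same bound holds with $\|\xi\|^2$ in place of $\xi_e^2$. Hence $\|\bar r-\theta^0\|\le\beta_t$ with probability at least $1-\exp(-t)$.

On this event, (2) gives $\|\bar r-\hat\theta^{\rm SN}\|^2\le\beta_t^2+\mathrm{pen}(\theta^0)$, which proves the first bound. The ball defining $\hat\theta^+$ is convex, has diameter $2\beta_t$ and contains $\theta^0$, which proves the second. □

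**Proof of Theorem 2.** *Step 1: the error for a given $W$.* We follow the concentration argument of Minsker (2018). Assume $W\ne0$, since otherwise $\tilde r=W\theta^0$ and (9) below is trivial. Put
$$Q_e=\frac{\Delta_er_e}{\pi_e}\begin{pmatrix}0&W_e\\W_e^T&0\end{pmatrix}.$$
Since $E(\Delta_er_e/\pi_e)^2\le v/p$, we have $\|\sum_eEQ_e^2\|_{\rm op}\le\nu$. By (F1) and operator monotonicity of the logarithm,
$$\log E\exp\psi(\lambda Q_e)\preceq\lambda EQ_e+\lambda^2EQ_e^2/2 .$$
For a fixed symmetric $M$ and independent symmetric $X_e$, iterating Corollary 3.3 of Tropp (2012) gives $E\operatorname{tr}\exp(M+\sum_eX_e)\le\operatorname{tr}\exp(M+\sum_e\log E\exp X_e)$. Therefore
$$E\operatorname{tr}\exp\Big(\sum_e\psi(\lambda Q_e)-\lambda\sum_eEQ_e\Big)\le(n+m)\exp(\lambda^2\nu/2).$$
As $\psi$ is odd, the matrix in the exponent has zero diagonal blocks and off-diagonal block $\lambda(\tilde r-W\theta^0)$. Its largest eigenvalue is $\lambda\|\tilde r-W\theta^0\|_{\rm op}$. By Markov's inequality,
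$$\|\tilde r-W\theta^0\|_{\rm op}\le\sqrt{2\Lambda\nu} \tag{9}$$
except with probability $(n+m)\exp(-\Lambda)\le\exp(-t)$.

The matrix $D=\tilde\theta-\theta^0$ has rank at most $2K$, and optimality of the truncation gives $\|D\|_F^2\le2\operatorname{tr}\{D^T(\tilde r-\theta^0)\}$. Hence
$$\|D\|_F\le2\|W\theta^0-\theta^0\|_F+2\sqrt{2K}\,\|\tilde r-W\theta^0\|_{\rm op}.$$
Because $\operatorname{vec}(\theta^0)\operatorname{vec}(\theta^0)^T\in\mathcal S$, we have $\|W\theta^0-\theta^0\|^2\le b(W)$. With (9), this gives $\|D\|^2\le8b(W)+32\tau\kappa(W)$, which proves the first assertion.

*Step 2: merging row and column smoothers.* For a $k\times k$ covariance matrix $\Gamma$, let $\mathcal B(\Gamma)$ be the Bayes risk when $f\sim N(0,\Gamma)$ and $y\mid f\sim N(f,k\tau I)$. The posterior mean is linear, so
$$\mathcal B(\Gamma)=\min_A\{E\|f-Af\|^2+\tau\|A\|_F^2\}. \tag{10}$$
Let $\mathcal B^*$ be the supremum of $\mathcal B(\Gamma)$ over the principal submatrices of all $\Sigma\in\mathcal S$ that are indexed by one row or one column of pairs. We claim that
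$$\min_W\Phi(W)\le6\mathcal B^*. \tag{11}$$

Let $X$ and $Y$ range over positive semidefinite matrices of trace one, of sizes $n$ and $m$. Then
$$\Phi(W)=\max_{\Sigma,X,Y}\Big[E\|\theta-W\theta\|^2+\tau\sum_e\{\operatorname{tr}(W_e^TXW_e)+\operatorname{tr}(W_eYW_e^T)\}\Big],$$
where $\operatorname{vec}(\theta)\sim N(0,\Sigma)$. The bracket is continuous, convex in $W$, and affine in $(\Sigma,X,Y)$, which ranges over a compact convex set. By the minimax theorem, we may choose $W$ after fixing $(\Sigma,X,Y)$.

Let $A_i$ attain (10) for column $i$, and let $A'_u$ attain it for row $u$. Let $\mathcal A$ be the map applying $A_i$ to each column $i$, and let $\mathcal A'$ apply $A'_u$ to each row $u$.

Take orthonormal eigenvectors $g_j$ of $X$ and $g'_l$ of $Y$, with eigenvalues $x_j$ and $y_l$. Let $\Pi$ be the orthogonal projector on the span of the matrices $g_jg_l'^T$ with $x_j\le y_l$. Define
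$$W=\Pi\mathcal A+(I-\Pi)\mathcal A' .$$
Then $I-W=\Pi(I-\mathcal A)+(I-\Pi)(I-\mathcal A')$, and orthogonality gives
$$E\|\theta-W\theta\|^2\le E\|\theta-\mathcal A\theta\|^2+E\|\theta-\mathcal A'\theta\|^2\le2\mathcal B^* .$$

In the basis $g_jg_l'^T$, the form $\operatorname{tr}(Z^TXZ)+\operatorname{tr}(ZYZ^T)$ is diagonal, with coefficients $x_j+y_l$. These are at most $2y_l$ on the range of $\Pi$, and at most $2x_j$ on its orthogonal complement. So for $Z=\Pi M+(I-\Pi)M'$,
$$\operatorname{tr}(Z^TXZ)+\operatorname{tr}(ZYZ^T)\le2\operatorname{tr}(MYM^T)+2\operatorname{tr}(M'^TXM').$$
For $Z=W_{(u,i)}$, the matrix $M$ vanishes outside column $i$, where it equals the $u$th column of $A_i$. Likewise, $M'$ vanishes outside row $u$, where it equals the transposed $i$th column of $A'_u$. Summing over $(u,i)$ bounds the variance term by
$$2\tau\sum_iY_{ii}\|A_i\|_F^2+2\tau\sum_uX_{uu}\|A'_u\|_F^2\le4\mathcal B^* .$$
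This proves (11).

*Step 3: comparison with the minimax risk.* Let $\Gamma$ correspond to a section $T\subset\mathbb R^k$, and let $f\sim N(0,\Gamma)$. The section is defined by at most $k^2$ constraints $|g^Tf|\le\rho_g$, each with $g^T\Gamma g\le\rho_g^2$. Hence
$$P(f\notin\sqrt\Lambda\,T)\le2k^2\exp(-\Lambda/2)\le1/24 .$$
The posterior residual $\xi=f-E(f\mid y)$ is a centered Gaussian vector independent of $y$. It satisfies $E\|\xi\|^2=\mathcal B(\Gamma)$ and $E\|\xi\|^4\le3\mathcal B(\Gamma)^2$. For any estimator $\hat f$, Anderson's inequality and the Paley-Zygmund inequality give
$$P\{\|\hat f-f\|^2\ge\mathcal B(\Gamma)/2\}\ge P\{\|\xi\|^2\ge\mathcal B(\Gamma)/2\}\ge1/12 .$$
Restricting to $f\in\sqrt\Lambda\,T$ shows that $R(\sqrt\Lambda\,T,\tau)\ge\mathcal B(\Gamma)/48$. By (F2), $\mathcal B^*\le48\Lambda\mathcal R$, and (11) finishes the proof. □

**Proof of Corollary 1.** Let $A$ average over the cells of a row or column. Then $\|A\|_F^2\le c_2h^{-d_0}$. By Jensen's inequality, its squared bias is at most $\ell^2h^{2\alpha}$, both on the section and in expectation in (10). Therefore
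$$\mathcal R\le\ell^2h^{2\alpha}+c_2h^{-d_0}Kv/N,\qquad\mathcal B^*\le\ell^2h^{2\alpha}+c_2h^{-d_0}\tau .$$
Take $h=\min\{1,(s/\ell^2)^{1/(2\alpha+d_0)}\}$, with $s=Kv/N$ in the first bound and $s=\tau$ in the second. Then apply Theorem 1(a), and Theorem 2 together with (11). □

**Proof of Theorem 3.** The Kullback-Leibler divergence between the data distributions under $\theta$ and $\theta'$ is $N\|\theta-\theta'\|^2/2$. Integrating the tail bound of Theorem 1(a) gives $\mathfrak M\le C\Psi$. This proves the upper bounds in (b) and (c) once $\mathcal R$ is bounded by cell averaging.

(a) Every section contains the constant vectors with value in $[-1,1]$. The two-point method therefore gives $\mathcal R\ge c\min\{1,K/N\}$ and $\mathfrak M\ge c\min\{1,1/N\}$. Since $J=1$ and $\mathfrak M\le1$, we obtain $\mathfrak M\le C\mathcal R$.

For the lower bound, let $\zeta^2=8\mathfrak M+1/N$ and take a maximal $\zeta$-separated subset of $F$. Each $f\in F$ gives a matrix $f\mathbf 1^T\in\Theta$. The argument for (F3), applied in the rating model, shows that this subset has at most $4\exp(Na^2)$ points in any ball of radius $a$.

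In the vector model with $s=1/(256N)$, estimate $f$ by the point of the subset nearest to $y$. Let $f^*$ be a point of the subset within $\zeta$ of $f$. A point $f^*+D$ with $\|D\|\ge4\zeta$ can be chosen only if $\langle D,y-f\rangle\ge\|D\|^2/4$. This inner product is $N(0,s\|D\|^2)$, so the event has probability at most $\exp(-8N\|D\|^2)$. Summing over dyadic shells gives
$$P(\|\hat f-f^*\|\ge a)\le8\exp(-4Na^2)\qquad(a\ge4\zeta).$$
Thus $R(F,s)\le C\min\{\zeta^2,1\}\le C'\mathfrak M$. The same holds for $G$, and (F2) gives $\mathcal R\le CK\mathfrak M$.

(b) Divide $[0,1]^{d_0}$ into $k=h^{-d_0}\le c'n$ cubes of side $h$. Let $\phi_j(z)$ be $h^{-1}$ times the distance from $z$ to the complement of the $j$th cube. On the grid, $\|\phi_j\|^2\asymp1/k$, and $\phi_j$ is nonzero at no more than $Cn/k$ points. For signs $\xi_{jl}$, put
$$\theta_{ui}=\delta\sum_{j,l}\xi_{jl}\phi_j(z_u)\phi_l(z_i),\qquad\delta=c''h^\alpha. \tag{12}$$
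As a function of $x_{ui}$, this is bounded by $\delta$ and has Lipschitz constant at most $C\delta/h$. For small $c''$, it therefore satisfies $|\theta_e-\theta_{e'}|\le\rho(e,e')$ for all pairs. Also, $\|\theta\|\asymp\delta$.

Take $1/h=\lceil(N/K)^{1/(2\alpha+d_0)}\rceil$, so that $k\ge K$. Let $\xi_{jl}$ depend on $l$ only modulo $K$. Then $\theta$ has rank at most $K$, and there are $kK$ free signs acting on disjoint supports. Flipping one sign changes $\theta$ by a squared norm of order $\delta^2/(kK)$. The corresponding divergence is at most $CN\delta^2/(kK)$, which is at most 1 for small $c''$. Assouad's lemma gives $\mathfrak M\ge c\delta^2$.

(c) Divide the users and the items into $J$ equal groups each. Let $x_{ui}$ be the $j$th unit vector of $\mathbb R^J$ on the $j$th diagonal block, and zero off the diagonal blocks. Let $S\equiv1$. There are $J$ distinct sections on each side. Every row and column consists of two cells on which $\rho=0$, so $\mathcal R\le2Kv/N=4K/N$.

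Form $K$ disjoint collections of $M=\lfloor J/K\rfloor\ge4$ diagonal blocks. Independently in each collection, choose one block uniformly and give it the value $\delta$, where $\delta^2=J^2\log M/(2N)\le1$. Set all other entries to zero. The resulting matrix lies in $\Theta$.

The mutual information between one choice and the data is at most $N\delta^2/(2J^2)=(\log M)/4$. By Fano's lemma, nearest-point decoding of that choice fails with probability at least $1/4$. A failure contributes at least $\delta^2/(2J^2)$ to the squared error on that collection. Summing over the collections gives $\mathfrak M\ge K\log M/(16N)$. □

**Proof of Proposition 1.** Draw $\theta^0$ from (12) with $\xi_{jl}=\xi_j\xi'_l$, where all the signs $\xi_j,\xi'_l$ are independent and uniform. Then $\theta^0$ has rank one, $c\delta\le\|\theta^0\|\le\delta$, and $\|\bar r\|\le\delta$.

Compare $\hat\theta^{\rm SN}$ with $s\hat\theta^{\rm SN}$ in (2) and let $s\uparrow1$. This gives $\langle\bar r,\hat\theta^{\rm SN}\rangle\ge\|\hat\theta^{\rm SN}\|^2$. Hence
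$$\langle\bar r,\theta^0\rangle\ge\|\hat\theta^{\rm SN}\|^2-\delta\,\mathrm{RMSE}(\hat\theta^{\rm SN})\ge\|\theta^0\|^2-3\delta\,\mathrm{RMSE}(\hat\theta^{\rm SN}).$$

The weights are independent of the signs. Moreover, $E\theta^0_e\theta^0_{e'}=0$ unless $e$ and $e'$ lie in the support of the same product $\phi_j\phi_l$. Each such support meets $\Omega$ with probability at most $CN/k^2$. Therefore $E\langle\bar r,\theta^0\rangle\le C\delta^2N/k^2$.

Take $k\asymp\sqrt N$ with a large enough constant, which is allowed because $\sqrt N=n\sqrt p$ and $p$ is small. Then $E\,\mathrm{RMSE}(\hat\theta^{\rm SN})\ge c\delta\asymp N^{-\alpha/(2d_0)}$. Some fixed choice of signs attains at least this average. □

## References

A. Agarwal, J. Choi, and M. Yuan. Flexible matrix estimation with side information. arXiv:2603.24833, 2026.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

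L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 42(3), 2006.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2), 2014.

T. T. Cai, H. Li, and R. Ma. Optimal structured principal subspace estimation: metric entropy and minimax rates. *Journal of Machine Learning Research*, 22, 2021.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48(4), 2012.

J. Chhor, O. Klopp, and A. B. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.

B. Dai, J. Wang, X. Shen, and A. Qu. Smooth neighborhood recommender systems. *Journal of Machine Learning Research*, 20(16):1–24, 2019.

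A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 46(4), 2018a.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*, 1(2), 2018b.

O. Klopp. Matrix completion by singular value thresholding: sharp bounds. *Electronic Journal of Statistics*, 9(2), 2015.

V. Koltchinskii and P. Rangel. Low rank estimation of smooth kernels on graphs. *Annals of Statistics*, 41(2), 2013.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1), 1973.

Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46(6A), 2018.

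A. Prasadan and M. Neykov. Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968, 2024.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4), 1982.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.
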